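\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Sample Complexity of Learning Linear Predictors\\
with Arbitrary Features and Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

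\begin{document}

\maketitle

\begin{abstract}
  Under the squared loss, an algorithm that returns a linear predictor and
  competes with linear predictors of norm $B$ pays an excess risk term $B^2/m$,
  even when the targets are bounded by $Y\ll B$. We determine how much of this
  cost can be removed by passing to a richer linear model. With $\binom{d+k}{k}$
  arbitrary features, where $d\geq5$ and $3\leq k\leq 2^d$, the minimax excess
  risk is $\min\{Y^2,(B^2/k^2+dY^2)/m,BY/\sqrt{m}\}$ up to universal constants,
  and polynomials of degree $k$ are an optimal choice of features. We prove a
  similar lower bound for every kernel method. Thus, although the benchmark class
  is itself $d$-dimensional and linear, a linear model can need exponentially many
  features to learn it at the optimal rate.
\end{abstract}

\section{Introduction}

We study regression in the agnostic setting of \citet{shamir15}. Call a
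distribution over examples $(\bx,y)\in\reals^d\times\reals$ \emph{valid} if
$\norm{\bx}\leq1$ and $|y|\leq Y$ almost surely. An algorithm receives $m$
independent examples from an unknown valid distribution and returns a function
$\hat h$. Its performance is the expected excess risk $\E[R(\hat h)]-R^*$, where
\[
R(h)=\E_{(\bx,y)}[(h(\bx)-y)^2],\qquad
R^*=\min_{\norm{\bw}\leq B}R(\inner{\bw,\cdot}).
\]
Shamir showed that if $B\geq2Y$ and $\hat h$ is a linear predictor, then the
worst-case excess risk is at least a constant times
\begin{equation}\label{eq:shamir}
\min\left\{Y^2,\frac{B^2+dY^2}{m},\frac{BY}{\sqrt m}\right\}.
\end{equation}
The term $B^2/m$ is caused by the form of the output. Indeed, least squares
followed by clipping to $[-Y,Y]$ has excess risk at most $8dY^2/m$ for every $B$
\citep{mvz21}.

The usual way to go beyond linear predictors is to add features or to use a
kernel, while keeping the model linear in its parameters. Can this remove the
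dependence on $B$? There is reason to expect so. The benchmark class is represented
exactly by $d$ features. Moreover, the distributions behind the $B^2/m$ term in
\eqref{eq:shamir} have a constant target, so a single extra feature, the intercept,
fits them perfectly.

To state the question precisely, say that an algorithm \emph{uses $N$ features} if
its output lies in a linear space $\Hcal$ of dimension at most $N$, chosen before
the sample is seen. Say that it \emph{uses $N$ kernels} if its output lies in
\[
\mathrm{span}\{K_l(\bx_i,\cdot):l\leq N,~i\leq m\},
\]
where $K_1,\ldots,K_N$ are chosen before the sample is seen. Features and kernels
are arbitrary bounded measurable functions. They may depend on $d,m,B,Y$, and they
may be random. The coefficients can be computed from the sample in any way, so these
definitions cover every training loss, regularizer and stopping rule.

Earlier work does not answer the question, for the following reasons:
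\begin{itemize}
  \item \emph{Results on the original features:} \eqref{eq:shamir} concerns linear
      functions of $\bx$. So does the work of \citet{vz23}, who disproved Shamir's
      conjecture that constrained least squares attains \eqref{eq:shamir}.
  \item \emph{Non-linear predictors:} The known ways to avoid the $B^2/m$ term clip
      the prediction, or shrink it by a rational function of the leverage of the
      test point \citep{vovk01,aw01,fw02,mvz21,mvz23}. As the sample varies, these
      outputs span an infinite-dimensional space. The analyses do not tell us
      whether this is necessary.
  \item \emph{Lower bounds for linear models:} Many works limit what features and
      kernels can do, including \citet{barron93}, \citet{bes02}, \citet{dls14} and
      \citet{kms20}. They use non-linear benchmarks, such as halfspaces or neural
      networks, which a small linear space cannot approximate. \citet{wv05} treat
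      linear targets, but their sample size bounds are at most linear in $d$. In
      our problem there is no approximation barrier, and the required sample size
      can exceed $d$ by any factor.
\end{itemize}

\section{Main Result}

For $k\geq1$, let
\[
\Phi(k)=\min\left\{Y^2,~\frac{B^2/k^2+dY^2}{m},~\frac{BY}{\sqrt m}\right\}.
\]
Recall that the polynomials of degree at most $k$ on $\reals^d$ form a space of
dimension $\binom{d+k}{k}$. Our main result identifies the best rate attainable with
that many features.

\begin{theorem}\label{thm:main}
  There is a universal constant $c>0$ such that the following holds for all
  integers $d\geq5$, $m\geq1$, $1\leq k\leq2^d$, and all $B\geq2Y$.
  \begin{enumerate}
    \item For any algorithm that uses $\binom{d+k}{k}$ features, there is a valid
        distribution on which
        \[
        \E[R(\hat h)]-R^*\geq c\,\Phi(k).
        \]
    \item If $k\geq3$, there is an algorithm that returns a polynomial of degree at
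        most $k$ and satisfies, on every valid distribution,
        \[
        \E[R(\hat h)]-R^*\leq 64\,\Phi(k).
        \]
  \end{enumerate}
\end{theorem}

The output space of a kernel method depends on the sample, so it needs a separate
statement.

\begin{theorem}\label{thm:kernel}
  There is a universal constant $c>0$ such that the following holds for all
  $d\geq5$, $m,N\geq1$ and $B\geq2Y$. Let $M=NmB/Y$. For any algorithm that uses $N$
  kernels, there is a valid distribution on which
  \[
  \E[R(\hat h)]-R^*\geq c\,\Phi(k),\qquad\text{where}\quad
  k=\begin{cases}\log_2M&\text{if } M\leq2^d,\\
  d\,M^{1/(d-3)}&\text{otherwise.}\end{cases}
  \]
\end{theorem}

These theorems have several consequences:
\begin{itemize}
  \item \emph{\eqref{eq:shamir} is the minimax rate of polynomial-size linear
      models.} For any fixed $q\geq3$ and large $d$, no choice of $d^q$ features
      improves on it by more than a constant depending on $q$. Cubic polynomials
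      attain it.
  \item \emph{The optimal rate can need exponentially many features.} Take $B=dY$
      and $m=d^2$, so that $\Phi(k)$ is of order $Y^2(1/k^2+1/d)$. Clipped least
      squares has excess risk $\Ocal(Y^2/d)$. With polynomially many features the
      excess risk is $\Omega(Y^2)$, and with any kernel it is
      $\Omega(Y^2/\log^2d)$. To match the clipped predictor, $d^{\Theta(\sqrt d)}$
      features are necessary and sufficient.
  \item \emph{No kernel method learns all linear predictors.} Fix $d\geq5$, $m$ and
      $N$, and let $B\to\infty$ in \thmref{thm:kernel}. Then $k=\Ocal(\sqrt B)$, so
      the lower bound becomes $cY^2$. Up to the constant, this is the guarantee of
      the zero predictor.
  \item \emph{Model selection helps little.} An algorithm that uses the sample to
      choose among $T$ feature maps or kernels is covered after multiplying $N$ by
      $T$.
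\end{itemize}
The $B^2/k^2$ term is not an effect of noise or misspecification. For $k$ up to a
constant fraction of $d$, we obtain it on distributions where $y$ is exactly a
linear function of $\bx$ (\thmref{thm:subspace}).

We do not claim that the lower bounds are tight for $k\leq2$, or for a single kernel.
Fixed features are a special case of kernels, so \thmref{thm:kernel} is tight up to
a factor $\Ocal(\log^2M)$ when $N\geq\binom{d+3}{3}$ and $M\leq2^d$.

\section{Proof of \thmref{thm:main} and \thmref{thm:kernel}}

The lower bounds rest on one idea. A predictor that fits the data must change
quickly across a hidden subspace. If it comes from a small linear space, it must
then be large somewhere else, and we place rare examples there. We first make this
quantitative, and then apply it in two constructions. The upper bound and the final
assembly come last.

By rescaling, we take $Y=1$ throughout. The letters $c,C$ denote positive universal
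constants that may change between occurrences. All distributions in the two
constructions are invariant under $(\bx,y)\mapsto(-\bx,-y)$, and $\pm(\bx,y)$ denotes
an example multiplied by an independent uniform sign. By convexity, replacing $\hat h$
by its odd part $(\hat h(\bx)-\hat h(-\bx))/2$ does not increase its risk on such
distributions. We may therefore assume there that all features, and all functions
$K_l(\bx,\cdot)$, are odd.

Set $\gamma=1/(2m)$. If $\widetilde\Dcal=(1-\gamma)\Dcal+\gamma\Dcal_{\mathrm{rare}}$,
then a sample from $\widetilde\Dcal$ misses the second component with probability
$(1-\gamma)^m\geq1/2$. Hence, for any function $F\geq0$,
\begin{equation}\label{eq:hide}
\E_{\Dcal}[F(\hat h)]\leq2\,\E_{\widetilde\Dcal}[F(\hat h)],
\end{equation}
where the subscript is the distribution that generates the sample.

We need some standard facts on spherical harmonics \citep[Chapter 2]{ah12}. Let
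$\sigma$ be the uniform distribution on the unit sphere $\sphere\subset\reals^d$, and
write $\norm{h}_\nu$ for the $L^2(\nu)$ norm. Let $P_j$ be the Gegenbauer polynomial
of degree $j$ for $\sphere$, normalized by $P_j(1)=1$. Then:
\begin{itemize}
  \item The average of a degree-$j$ spherical harmonic $f$ over
      $\{\bx\in\sphere:\inner{\bu,\bx}=t\}$ is $P_j(t)f(\bu)$.
  \item $P_j(\inner{\bx,\bx'})=\inner{Z_j(\bx),Z_j(\bx')}$ on $\sphere$, for a
      vector-valued polynomial $Z_j$ of degree $j$.
  \item If $\xi$ is a coordinate of a uniform unit vector in $\reals^{d-1}$, then
      $P_j(t)=\E[(t+\mathrm{i}\sqrt{1-t^2}\,\xi)^j]$. In particular,
      \begin{equation}\label{eq:laplace}
      |P_j(t)|\leq\E\left[\left(1-(1-t^2)(1-\xi^2)\right)^{j/2}\right].
      \end{equation}
\end{itemize}
For a finite signed measure $\omega$ on $\sphere$, define $|\omega|_j=\norm{\int
Z_j\,d\omega}$, so that $|\omega|_j^2=\iint P_j(\inner{\bx,\bx'})\,d\omega\,d\omega$.
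Let $Q$ be a uniformly random orthogonal matrix, and let $Q\omega$ be the image of
$\omega$ under $Q$. If $h$ has harmonic components $h_j$, the first fact gives
$\E[h(Q\bx)h(Q\bx')]=\sum_j\norm{h_j}_\sigma^2P_j(\inner{\bx,\bx'})$. Integrating,
\begin{equation}\label{eq:spectral}
\E\left[\left(\int h\,d(Q\omega)\right)^2\right]
=\sum_j\norm{h_j}_\sigma^2\,|\omega|_j^2
\leq\norm{h}_\sigma^2\,\sup_j|\omega|_j^2.
\end{equation}

Let $I=[-1/2,1/2]$. Call a measurable family $(\mu_t)_{t\in I}$ of distributions on
$\sphere$ a \emph{polynomial path} if $\mu_0$ is invariant under $\bx\mapsto-\bx$,
and if for every polynomial $f$ on $\reals^d$, the function $t\mapsto\int f\,d\mu_t$
is a polynomial of degree at most $\deg f$. The next lemma says that along a randomly
rotated path, an arbitrary low-dimensional space obeys a form of Bernstein's
inequality. Its proof subtracts a dual witness for polynomial approximation and
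bounds the remainder spectrally, as in the pattern matrix method of
\citet{sherstov11}. Rotation averaging and spherical harmonics were used for related
lower bounds by \citet{dls14} and \citet{kr11}.

\begin{lemma}\label{lem:bernstein}
  Let $(\mu_t)$ be a polynomial path, let $\pi$ be a distribution on $(0,a]$ with
  $a\leq1/4$, and let $L\geq1$ be an integer. Put
  \[
  \mu=\int\mu_t\,d\pi(t),\qquad\eta=\sup_{j>L}\,\sup_{t\in I}~j\,|\mu_t|_j.
  \]
  There is a distribution $\pi'$ on $I$ such that $\nu=\int\mu_t\,d\pi'(t)$ has the
  following property. For any space $\Hcal$ of bounded odd functions of dimension at
  most $N$, with probability at least $0.9$ over $Q$,
  \[
  \forall h\in\Hcal,\qquad\left|\int h\,d(Q\mu)\right|
  \leq3aL\norm{h}_{Q\nu}+19a\eta\sqrt N\norm{h}_\sigma.
  \]
\end{lemma}
\begin{proof}
  By Bernstein's inequality, a real polynomial $p$ of degree at most $j$ satisfies
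  $|p'(t)|\leq j(1/4-t^2)^{-1/2}\sup_I|p|$ inside $I$. For $|t|\leq1/4$ this is at
  most $3j\sup_I|p|$, so
  \begin{equation}\label{eq:bern}
  \left|\int p\,d\pi-p(0)\right|\leq3aj\sup_I|p|.
  \end{equation}
  Taking inner products with unit vectors extends this to vector-valued polynomials.

  By the Hahn--Banach and Riesz theorems, there is a signed measure $\psi$ on $I$, of
  total variation at most $3aL$, with $\int p\,d\psi=\int p\,d\pi-p(0)$ whenever
  $\deg p\leq L$. It is nonzero, as $p(t)=t$ shows. Let $\pi'$ be $|\psi|$ normalized
  to have mass one, and set
  \[
  \omega=\mu-\mu_0-\int\mu_t\,d\psi(t).
  \]
  The function $t\mapsto\int Z_j\,d\mu_t$ is a polynomial of degree at most $j$.
  Hence $|\omega|_j=0$ for $j\leq L$. For $j>L$, \eqref{eq:bern} gives
  $|\omega|_j\leq(3aj+3aL)\sup_t|\mu_t|_j\leq6a\eta$.

  Choose a basis of $\Hcal$ made of functions $f_1,\ldots,f_n$ that are orthonormal
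  in $L^2(\sigma)$, and of functions that vanish $\sigma$-almost everywhere. By
  \eqref{eq:spectral}, the latter almost surely have integral zero against $Q\omega$,
  and $\E[\sum_l(\int f_l\,d(Q\omega))^2]\leq36a^2\eta^2N$. By the Markov and
  Cauchy--Schwarz inequalities, with probability at least $0.9$,
  \[
  \forall h\in\Hcal,\qquad
  \left|\int h\,d(Q\omega)\right|\leq19a\eta\sqrt N\norm{h}_\sigma.
  \]
  It remains to compare $\omega$ with $\mu$. We have $\int h\,d(Q\mu_0)=0$ since $h$
  is odd, and the term involving $\psi$ is at most
  $3aL\int|h|\,d(Q\nu)\leq3aL\norm{h}_{Q\nu}$.
\end{proof}

In the first construction the data lie near a hidden hyperplane. It handles kernels,
and feature spaces whose dimension is exponential in $d$.

\begin{theorem}\label{thm:hyperplane}
  Let $d\geq5$ and $B\geq d$. For any algorithm that uses $N$ features, there is a
  valid distribution on which
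  \[
  \E[R(\hat h)]-R^*\geq c\min\left\{1,\frac{B^2}{d^2N^{2/(d-3)}\,m}\right\}.
  \]
  For any algorithm that uses $N$ kernels, the same holds with $NmB$ in place of $N$.
\end{theorem}
\begin{proof}
  Let $N'=N$ for features, and $N'=61NmB$ for kernels. Set $a=1/B$ and
  $L=\lceil d(N')^{1/(d-3)}\rceil$. Fix a unit vector $\bu$, and let $\mu_t$ be the
  law of $t\bu+\sqrt{1-t^2}\,\bz$, where $\bz$ is a uniform unit vector orthogonal to
  $\bu$. This is a polynomial path, because odd powers of the square root vanish on
  averaging over $\bz$. Choose $\pi$ so that $\mu$ is $\sigma$ conditioned on the band
  $\inner{\bu,\bx}\in[a/2,a]$.

  We first bound $\eta$. Let $s=(d-3)/2\geq1$. The density of $\xi$ is
  $b(1-\xi^2)^{(d-4)/2}$ with $b\leq\sqrt{d/(2\pi)}$, so
  $\E[(1-\xi^2)^{-s}]\leq\sqrt{2d}$. Using \eqref{eq:laplace} and the inequality
  $e^{-x}\leq(s/(ex))^s$, we get for $t\in I$
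  \[
  |\mu_t|_j=|P_j(t)|\leq\E\left[e^{-3j(1-\xi^2)/8}\right]
  \leq\sqrt{2d}\left(\frac{d}{2j}\right)^s\leq2\left(\frac dj\right)^s.
  \]
  Since $s\geq1$, it follows that $\eta\leq2L(d/L)^s\leq2L/\sqrt{N'}$. Let $\nu$ be
  given by \lemref{lem:bernstein}, and put $\bar\nu=(Q\nu+\sigma)/2$. For any space
  $\Hcal$ of odd functions that is independent of $Q$ and has dimension at most $N'$,
  with probability at least $0.9$,
  \begin{equation}\label{eq:hyp}
  \forall h\in\Hcal,\qquad\left|\int h\,d(Q\mu)\right|\leq CaL\norm{h}_{\bar\nu}.
  \end{equation}

  Suppose that the expected excess risk is at most $\epsilon>0$ on every symmetric
  valid distribution. Set $\alpha=160\epsilon$. We may assume $\alpha\leq1$, as
  otherwise $\epsilon\geq c$ already. Given $Q$, consider two distributions:
  \begin{itemize}
    \item $\Dcal_0$: with probability $\alpha$, draw $\bx\sim Q\mu$ and return
        $\pm(\bx,B\inner{Q\bu,\bx})$. Otherwise return $(\mathbf 0,0)$.
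    \item $\Dcal_1$: with probability $\gamma$, draw $\bx\sim\bar\nu$ and return
        $\pm(\bx,0)$. Otherwise sample from $\Dcal_0$.
  \end{itemize}
  Under $\Dcal_0$ we have $R^*=0$, and the targets on the band lie in $[1/2,1]$. An odd
  function with $\int h\,d(Q\mu)<1/4$ therefore has risk at least $\alpha/16=10\epsilon$.
  Under $\Dcal_1$ the zero predictor shows that $R^*\leq\alpha$, so
  $\gamma\,\E_{\Dcal_1}[\norm{\hat h}_{\bar\nu}^2]\leq\alpha+\epsilon\leq2\alpha$. By
  \eqref{eq:hide}, $\E_{\Dcal_0}[\norm{\hat h}_{\bar\nu}^2]\leq8\alpha m$. Thus, on a
  sample from $\Dcal_0$, each of the inequalities
  \begin{equation}\label{eq:two}
  \int\hat h\,d(Q\mu)\geq\frac14,\qquad\norm{\hat h}_{\bar\nu}^2\leq80\alpha m
  \end{equation}
  holds with probability at least $0.9$.

  For features, \eqref{eq:hyp} and \eqref{eq:two} hold together with positive
  probability. This gives $1\leq CaL\sqrt{\alpha m}$, that is,
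  $\epsilon\geq cB^2/(L^2m)$, as required.

  For kernels, we generate the sample so that $\hat h$ is likely to lie in a space
  independent of $Q$. Draw $\bp_1,\bp_2,\ldots$ from $\sigma$, independently of each
  other and of $Q$. The points of this sequence that fall in the rotated band are
  independent draws from $Q\mu$, and we use the first $m$ of them to sample from
  $\Dcal_0$. The density of $\inner{\bu,\bx}$ under $\sigma$ is at least
  $\frac34(1-t^2)^s$, and $a\leq1/d$, so the band has measure at least $a/3$. By
  Markov's inequality, with probability at least $0.9$ all the points we use have index
  at most $n=\lfloor30mB\rfloor$. In that event $\hat h$ belongs to
  \[
  \Hcal=\mathrm{span}\left\{K_l(\bx,\cdot):l\leq N,~
  \bx\in\{\mathbf 0,\pm\bp_1,\ldots,\pm\bp_n\}\right\}.
  \]
  This space is independent of $Q$ and has dimension at most $N'$. With probability at
  least $0.6$, it contains $\hat h$ and both \eqref{eq:hyp} and \eqref{eq:two} hold. We
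  conclude as before.
\end{proof}

For smaller $N$, one can apply \thmref{thm:hyperplane} in about $\log N$ coordinates,
but this loses a factor of up to $\log^2d$ relative to \thmref{thm:main}. The second
construction removes the loss. It leaves a constant fraction of all directions
unobserved, which makes room for order $d$ different rare examples. The best linear
predictor fits all of them exactly.

\begin{theorem}\label{thm:subspace}
  There are universal constants $c_0,C_0,c>0$ such that the following holds if
  $1\leq k\leq c_0d$, $m\geq d$ and $B\geq C_0k\sqrt d$. For any algorithm that uses
  $N=\binom{d+k}{k}$ features, there is a valid distribution with $R^*=0$ on which
  \[
  \E[R(\hat h)]\geq c\min\left\{1,\frac{B^2}{k^2m}\right\}.
  \]
\end{theorem}
\begin{proof}
  Let $r=\lfloor d/3\rfloor$ and $a=4\sqrt{2r}/B$. For small $c_0$ and large $C_0$, we
  have $r\geq12$ and $a\leq1/4$. Fix an $r$-dimensional subspace $V$, and orthonormal
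  vectors $\bu,\bv_1,\ldots,\bv_{r-1}$ orthogonal to $V$. Let $U$ be the orthogonal
  complement of $V$ and these vectors, so $\dim U=d-2r\geq d/3$. For $t\in I$, a unit
  vector $\bz\in V$, and a unit vector $\bv$ orthogonal to $V$ and $\bu$, define the
  unit vector
  \[
  X(t,\bz,\bv)=\sqrt{\rho(t)}\,\bz+\frac{t}{\sqrt r}\,\bu+(a-t)\bv,\qquad
  \rho(t)=1-\frac{t^2}{r}-(a-t)^2\geq\frac13.
  \]
  Let $\mu_t$ be its law when $\bz$ and $\bv$ are independent uniform unit vectors in
  $V$ and $U$. As before, this is a polynomial path. We use \lemref{lem:bernstein} with
  $L=6k$ and with $\pi$ the point mass at $a$. Note that $\mu=\mu_a$ is supported in
  the span of $V$ and $\bu$.

  \emph{Step 1: Bounding $\eta$.} Draw $\bx=X(t,\bz,\bv)$ and $\bx'=X(t,\bz',\bv')$
  independently from $\mu_t$, take $\xi$ independent of them, and let
  $W=1-(1-\inner{\bx,\bx'}^2)(1-\xi^2)$. By \eqref{eq:laplace},
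  $|\mu_t|_j^2\leq\E[W^{j/2}]$. For $j=L+i$ we have $j\leq L(1+i)$, and
  \[
  (1+i)W^{i/4}\leq\sum_{l\geq0}W^{l/4}\leq\frac{4}{1-W}.
  \]
  Therefore, for all $j>L$,
  \begin{equation}\label{eq:W}
  j^2|\mu_t|_j^2\leq16L^2\,\E\left[\frac{W^{L/2}}{(1-W)^2}\right]
  \leq16L^2\sqrt{\E[W^L]\;\E[(1-W)^{-4}]}.
  \end{equation}
  A coordinate $\zeta$ of a uniform unit vector in dimension $n\geq12$ satisfies
  \[
  \E[\zeta^{2L}]=\prod_{i=0}^{L-1}\frac{2i+1}{n+2i}\leq\left(\frac{2L}{n}\right)^L,
  \qquad
  \E[(1-\zeta^2)^{-4}]=\prod_{i=1}^4\frac{n-2i}{n-1-2i}\leq C.
  \]
  This applies, with $n\geq r$, to each of $\inner{\bz,\bz'}$, $\inner{\bv,\bv'}$ and
  $\xi$. Since
  $\inner{\bx,\bx'}=\rho(t)\inner{\bz,\bz'}+t^2/r+(a-t)^2\inner{\bv,\bv'}$, we have
  \[
  \sqrt W\leq|\inner{\bz,\bz'}|+\frac1r+|\inner{\bv,\bv'}|+|\xi|,
  \]
  and Minkowski's inequality gives $\E[W^L]\leq(32L/r)^L$. Also,
  \[
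  1-\inner{\bx,\bx'}^2\geq1-|\inner{\bx,\bx'}|\geq\rho(t)(1-|\inner{\bz,\bz'}|)
  \geq\frac{1-\inner{\bz,\bz'}^2}{6},
  \]
  so $\E[(1-W)^{-4}]\leq C$. By \eqref{eq:W}, $\eta^2\leq Ck^2(192k/r)^{3k}$. Finally,
  $r\leq N\leq(2ed/k)^k$, so for small $c_0$,
  \[
  rN\eta^2\leq Ck^2\left[\left(\frac{192k}{r}\right)^3
  \left(\frac{2ed}{k}\right)^2\right]^k\leq Ck^2.
  \]
  Let $\Hcal$ be the algorithm's space, and let $\pi',\nu$ be given by
  \lemref{lem:bernstein}. With probability at least $0.9$,
  \begin{equation}\label{eq:sub}
  \forall h\in\Hcal,\qquad\left|\int h\,d(Q\mu)\right|
  \leq Cak\left(\norm{h}_{Q\nu}+\frac{\norm{h}_\sigma}{\sqrt r}\right).
  \end{equation}

  \emph{Step 2: Discarding a small part of the sphere.} Let $\Pi$ be the orthogonal
  projection on $QU$, and let $G=\{\bx\in\sphere:\norm{\Pi\bx}\geq1/2\}$. The
  projection of a fixed unit vector on a random $n$-dimensional subspace has squared
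  norm below $\beta n/d$ with probability at most $e^{n(1-\beta+\ln\beta)/2}$, for
  $\beta<1$ \citep[Lemma 2.2]{dg03}. Taking $\beta=3/4$ gives
  $\Pr(\bx\notin G)\leq e^{-d/160}$ for each $\bx\in\sphere$. With the orthonormal
  functions $f_l$ from the proof of \lemref{lem:bernstein}, and for small $c_0$,
  \[
  \E\left[\sum_l\int_{\sphere\setminus G}f_l^2\,d\sigma\right]\leq Ne^{-d/160}
  \leq(2e/c_0)^{c_0d}e^{-d/160}\leq\frac1{20}.
  \]
  So the sum is at most $1/2$ with probability at least $0.9$. Every $h\in\Hcal$
  satisfies $h^2\leq\norm{h}_\sigma^2\sum_lf_l^2$ almost everywhere, and hence on this
  event
  \begin{equation}\label{eq:G}
  \forall h\in\Hcal,\qquad\norm{h}_\sigma^2\leq2\int_Gh^2\,d\sigma.
  \end{equation}

  \emph{Step 3: The distributions.} Suppose that $\E[R(\hat h)]\leq\epsilon$ on every
  symmetric valid distribution with $R^*=0$, where $\epsilon>0$. Set
  $\alpha=40\epsilon$. We may assume $\alpha\leq1/2$. Independently of $Q$ and of each
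  other, draw a uniform unit vector $\bv_r\in U$, uniform unit vectors
  $\bz_1,\ldots,\bz_r\in V$, and $t_1,\ldots,t_r\sim\pi'$. Put
  \[
  \bp_i=QX(t_i,\bz_i,\bv_i),\qquad
  \bw=\frac1aQ\left(\sqrt r\,\bu+\bv_1+\cdots+\bv_r\right).
  \]
  Then $\norm{\bw}=B/4$. Moreover, $\inner{\bw,\bx}=1$ at every $\bp_i$ and on the
  support of $Q\mu$. Let $\Dcal$ return:
  \begin{itemize}
    \item $\pm(\bx,1)$ with $\bx\sim Q\mu$, with probability $\alpha$;
    \item $\pm(\bp_i,1)$ with probability $\gamma$, for each $i=1,\ldots,r$;
    \item $(\mathbf 0,0)$ with the remaining probability, which is nonnegative since
        $r\gamma\leq1/2$.
  \end{itemize}
  Let $\Dcal'$ be $\Dcal$ conditioned on not using the component $\pm(\bp_r,1)$. Both
  distributions have $R^*=0$. We derive three bounds on the output obtained from a
  sample of $\Dcal'$. Expectations now include the random choices above.

  First, the risk on the component $Q\mu$ gives
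  \begin{equation}\label{eq:e1}
  \E_{\Dcal'}\left[\left(1-\int\hat h\,d(Q\mu)\right)^2\right]
  \leq\frac\epsilon\alpha=\frac1{40}.
  \end{equation}

  Second, $(QV,Q\bu,Q\bv_1,\ldots,Q\bv_r)$ is uniformly distributed over all such
  orthogonal configurations. The law of $(\Dcal,\bp_i)$ therefore does not depend on
  $i$, and $r\gamma\,\E_\Dcal[(\hat h(\bp_r)-1)^2]\leq\epsilon$. Given $Q$, the point
  $\bp_r$ has law $Q\nu$ and is independent of $\Dcal'$. By \eqref{eq:hide},
  \begin{equation}\label{eq:e2}
  \E_{\Dcal'}\left[\norm{\hat h-1}_{Q\nu}^2\right]
  =\E_{\Dcal'}\left[(\hat h(\bp_r)-1)^2\right]\leq\frac{4\epsilon m}{r}.
  \end{equation}

  Third, fix the random choices and a point $\bx_0\in G$, and let
  \[
  \bw'=\bw-\frac{\inner{\bw,\bx_0}}{\norm{\Pi\bx_0}^2}\,\Pi\bx_0.
  \]
  Then $\norm{\bw'}\leq3\norm{\bw}\leq B$ and $\inner{\bw',\bx_0}=0$. The instances of
  $\Dcal'$ are orthogonal to $QU$, so $\bw'$ and $\bw$ make the same predictions on
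  them. Consequently, mixing $\pm(\bx_0,0)$ into $\Dcal'$ with weight $\gamma$ keeps
  $R^*=0$. By \eqref{eq:hide}, $\E_{\Dcal'}[\hat h(\bx_0)^2]\leq4\epsilon m$.
  Integrating over $\bx_0$ and the random choices,
  \begin{equation}\label{eq:e3}
  \E_{\Dcal'}\left[\int_G\hat h^2\,d\sigma\right]\leq4\epsilon m.
  \end{equation}

  \emph{Step 4: Conclusion.} Each of the random variables in \eqref{eq:e1},
  \eqref{eq:e2} and \eqref{eq:e3} is at most ten times the stated bound with
  probability at least $0.9$. With probability at least $1/2$, these three events hold
  together with \eqref{eq:sub} and \eqref{eq:G}. Then
  \[
  \frac12\leq\int\hat h\,d(Q\mu)\leq Cak\left(1+\sqrt{\frac{\epsilon m}{r}}\right).
  \]
  Since $a^2=32r/B^2$, this implies $B^2\leq Ck^2(r+\epsilon m)$. For large $C_0$ we
  have $Ck^2r\leq B^2/2$, and so $\epsilon\geq cB^2/(k^2m)$.
\end{proof}

The remaining terms of $\Phi$ come from a standard argument, used also by
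\citet{shamir15}. We include it because we need it for arbitrary outputs.

\begin{lemma}\label{lem:standard}
  If $B\geq1$, then any algorithm has expected excess risk at least
  $c\min\{1,d/m,B/\sqrt m\}$ on some valid distribution.
\end{lemma}
\begin{proof}
  Let $n=\min\{d,\lfloor B\sqrt m\rfloor\}$ and $b=\frac14\min\{1,\sqrt{n/m}\}$. Draw
  uniform signs $s_1,\ldots,s_n$. Let $\bx$ be uniform on $\be_1,\ldots,\be_n$, and let
  $y\in\{-1,1\}$ have mean $s_ib$ given $\bx=\be_i$. The regression function is linear,
  with squared norm $nb^2\leq B^2$. So the excess risk of any $h$ is
  $\frac1n\sum_i(h(\be_i)-s_ib)^2$. Two sign vectors that differ in one coordinate give
  sample distributions at Kullback--Leibler divergence
  $\frac mn\,b\ln\frac{1+b}{1-b}\leq3mb^2/n\leq3/16$. By Pinsker's inequality, their
  total variation distance is at most $1/3$. Thus $s_i\hat h(\be_i)\leq0$ with
  probability at least $1/3$ for each $i$, and the expected excess risk is at least
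  $b^2/3$.
\end{proof}

We now turn to the upper bound. For $\lambda>0$, define the ridge solution and the
leverage by
\[
A=\lambda\,\mathrm{Id}+\sum_{i=1}^m\bx_i\bx_i^\top,\qquad
\hat\bw=A^{-1}\sum_{i=1}^my_i\bx_i,\qquad\ell(\bx)=\bx^\top A^{-1}\bx\leq\frac1\lambda.
\]
\citet{fw02} multiply the least squares prediction by $(1+\ell(\bx))^{-2}$, and
\citet{mvz23} study regularized predictors of this type. We follow the same
leave-one-out approach. The new observation is that the multiplier need not be
approximated closely. It is enough to stay below it, and to leave the value $1$ at a
bounded slope. A polynomial of degree $\Ocal(k)$ can do both on an interval of length
of order $k^2$.

\begin{theorem}\label{thm:upper}
  For every $k\geq3$ there is a univariate polynomial $g$ such that
  $\hat h(\bx)=g(\ell(\bx))\inner{\hat\bw,\bx}$ has degree at most $k$ and satisfies,
  for every $\lambda\geq64/k^2$ and every valid distribution,
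  \[
  \E[R(\hat h)]-R^*\leq\frac{\lambda B^2}{m}+64\min\left\{\frac dm,\frac1\lambda\right\}.
  \]
\end{theorem}
\begin{proof}
  We construct $g$ of degree at most $(k-1)/2$ such that
  \begin{equation}\label{eq:g}
  \max\{0,1-7\ell\}\leq g(\ell)\leq(1+\ell)^{-2}\qquad\text{for }0\leq\ell\leq k^2/64.
  \end{equation}
  For $k=3,4$, take $g(\ell)=1-2\ell$. For $k\geq5$, let $n=\lceil k/4\rceil\geq2$ and
  $\Delta=1-\cos(\pi/n)$. With $T_n$ the Chebyshev polynomial, set
  \[
  q(\ell)=\frac{1-T_n(1-(1+\ell)\Delta)}{2},\qquad
  g(\ell)=\left(\frac{q(\ell)}{1+\ell}\right)^2.
  \]
  Since $q(-1)=0$, the function $g$ is a polynomial of degree $2n-2\leq(k-1)/2$. On our
  interval, $\ell\leq n^2/4\leq\cot^2(\pi/(2n))=2/\Delta-1$. The argument of $T_n$
  therefore lies in $[-1,1]$, where $|T_n|\leq1$ and $|T_n'|\leq n^2$. This gives
  $0\leq q\leq1$ and $|q'|\leq n^2\Delta/2\leq5/2$. As $q(0)=1$, we get
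  $1-g(\ell)\leq2(1-q(\ell)+\ell)\leq7\ell$, and \eqref{eq:g} follows.

  Let $(\bx,y)$ be an independent test example. Write $p=\inner{\hat\bw,\bx}$,
  $\ell=\ell(\bx)$, $g=g(\ell)$ and $\tau=1/(1+\ell)$. Let $A_+$ and $\bw_+$ be defined
  like $A$ and $\hat\bw$, but from all $m+1$ examples. By the Sherman--Morrison formula,
  \[
  \inner{\bw_+,\bx}-y=\tau(p-y),\qquad\bx^\top A_+^{-1}\bx=1-\tau.
  \]
  The examples are exchangeable. The vector $\bw_+$ minimizes their total squared error
  plus $\lambda\norm{\bw}^2$, and their leverages with respect to $A_+$ sum to at most
  $d$. Hence
  \begin{equation}\label{eq:loo}
  \E[\tau^2(p-y)^2]\leq R^*+\frac{\lambda B^2}{m+1},\qquad
  \E[1-\tau]\leq\min\left\{\frac{d}{m+1},\frac1\lambda\right\}.
  \end{equation}
  By \eqref{eq:g}, $0\leq g\leq\tau^2$ and $1-g\leq\min\{1,7\ell\}\leq8(1-\tau)$. If
  $\ell>0$ then $g<\tau$, and maximizing a concave quadratic over $p\in\reals$ gives
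  \[
  (gp-y)^2-\tau^2(p-y)^2\leq\frac{(1-g)^2\,y^2}{1-g^2/\tau^2}
  \leq\frac{64(1-\tau)^2}{1-\tau^2}\leq64(1-\tau).
  \]
  If $\ell=0$, the left-hand side is zero. Taking expectations and using \eqref{eq:loo}
  completes the proof.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of \thmref{thm:main} and \thmref{thm:kernel}]
  For the upper bound, choose the algorithm according to the smallest term in
  $\Phi(k)$. The zero predictor has excess risk at most $1$. \thmref{thm:upper} with
  $\lambda=64/k^2$ gives $64(B^2/k^2+d)/m$. If $B/\sqrt m\leq1$, then
  $\lambda=8\sqrt m/B\geq8$ is also allowed, and gives $16B/\sqrt m$.

  For the lower bounds, let $C_1=\max\{C_0,1/c_0,5\}$. If $m<d$ or
  $B\leq C_1k\sqrt d$, then $\Phi(k)\leq C\min\{1,d/m,B/\sqrt m\}$, and both theorems
  follow from \lemref{lem:standard}. So assume that $m\geq d$ and $B>C_1k\sqrt d$. Then
  $\Phi(k)\leq2\min\{1,B^2/(k^2m)\}$, and there are three cases:
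  \begin{itemize}
    \item For features with $k\leq c_0d$, apply \thmref{thm:subspace}.
    \item For features with $c_0d<k\leq2^d$, we have $B\geq d$, and
        \thmref{thm:hyperplane} applies with $N=\binom{d+k}{k}\leq(e(d+k)/d)^d$. It
        gives the claim because
        \[
        dN^{1/(d-3)}\leq e(d+k)\left(e2^d\right)^{3/(d-3)}\leq Ck.
        \]
    \item For kernels with $M>2^d$, we have $B\geq k\geq d$, and
        \thmref{thm:hyperplane} gives the claim directly. If $M\leq2^d$, apply it to
        distributions supported on the first $n=\max\{5,\lceil\log_2M\rceil\}\leq d$
        coordinates. Here $n\leq5k\leq B$ and $nM^{1/(n-3)}\leq2^{5/2}n\leq Ck$.\qedhere
  \end{itemize}
\end{proof}

\begin{thebibliography}{99}

\bibitem[Atkinson and Han(2012)]{ah12}
K.~Atkinson and W.~Han.
\emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}.
Springer, 2012.

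\bibitem[Azoury and Warmuth(2001)]{aw01}
K.~Azoury and M.~Warmuth.
Relative loss bounds for on-line density estimation with the exponential family of
distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[Barron(1993)]{barron93}
A.~Barron.
Universal approximation bounds for superpositions of a sigmoidal function.
\emph{IEEE Transactions on Information Theory}, 39, 1993.

\bibitem[Ben-David et~al.(2002)]{bes02}
S.~Ben-David, N.~Eiron, and H.~U. Simon.
Limitations of learning via embeddings in Euclidean half spaces.
\emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem[Daniely et~al.(2014)]{dls14}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz.
The complexity of learning halfspaces using generalized linear methods.
In \emph{COLT}, 2014.

\bibitem[Dasgupta and Gupta(2003)]{dg03}
S.~Dasgupta and A.~Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures and Algorithms}, 22, 2003.

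\bibitem[Forster and Warmuth(2002)]{fw02}
J.~Forster and M.~Warmuth.
Relative expected instantaneous loss bounds.
\emph{Journal of Computer and System Sciences}, 64, 2002.

\bibitem[Kamath et~al.(2020)]{kms20}
P.~Kamath, O.~Montasser, and N.~Srebro.
Approximate is good enough: Probabilistic variants of dimensional and margin
complexity. In \emph{COLT}, 2020.

\bibitem[Klartag and Regev(2011)]{kr11}
B.~Klartag and O.~Regev.
Quantum one-way communication can be exponentially stronger than classical
communication. In \emph{STOC}, 2011.

\bibitem[Mourtada et~al.(2021)]{mvz21}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy.
Distribution-free robust linear regression. arXiv:2102.12919, 2021.

\bibitem[Mourtada et~al.(2023)]{mvz23}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy.
Local risk bounds for statistical aggregation. arXiv:2306.17151, 2023.

\bibitem[Shamir(2015)]{shamir15}
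O.~Shamir.
The sample complexity of learning linear predictors with the squared loss.
\emph{Journal of Machine Learning Research}, 16:3475--3486, 2015.
Revised version: arXiv:1406.5143.

\bibitem[Sherstov(2011)]{sherstov11}
A.~Sherstov.
The pattern matrix method. \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem[Va\v{s}kevi\v{c}ius and Zhivotovskiy(2023)]{vz23}
T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy.
Suboptimality of constrained least squares and improvements via non-linear
predictors. \emph{Bernoulli}, 29, 2023.

\bibitem[Vovk(2001)]{vovk01}
V.~Vovk.
Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

\bibitem[Warmuth and Vishwanathan(2005)]{wv05}
M.~Warmuth and S.~V.~N. Vishwanathan.
Leaving the span. In \emph{COLT}, 2005.

\end{thebibliography}

\end{document}
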